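# Asymptotic minimax risk for sup-norm loss: a short proof via smooth multipliers

Claude

*Autonomous unpublished manuscript*

**Summary.** Donoho found the exact asymptotic minimax risk, in supremum norm, for the $k$-th derivative of a Lipschitz-$\beta$ function in white noise, and showed that the optimal recovery kernel attains it. We give a short, self-contained proof for all $\beta>k\ge0$, with the same function class, losses and estimator. Its basis is an elementary bound on the Hölder seminorm of a product. One choice of multiplier shows that the kernel decays exponentially; another supplies the bumps for the lower bound. Data on an interval and sampled data are then treated together, without the earlier restriction $\beta>1/2$.

*Mathematics Subject Classifications:* 62G07, 62C20, 41A44

## 1 Introduction

D.L. Donoho (1994a), extending a theorem of Korostelev (1993), proved that sup-norm estimation in Gaussian white noise is asymptotically just as hard as recovery from deterministic noise of a slightly larger size. Versions of the result now exist for densities (Korostelev and Nussbaum 1999), anisotropic classes (Bertin 2004) and random designs (Gaïffas 2005).

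The constant comes from an extremal function which in general has no closed form. The proofs have drawn on three bodies of theory:

(a) *Extremal problems.* The optimal recovery theorem (Micchelli and Rivlin 1977) provides the kernel, and approximation results of Donoho and Low (1992) provide compactly supported near-extremals. Later work uses instead the theorem of Leonov (1997, 1999) that the extremal has compact support.

(b) *Gaussian processes.* The noise is controlled by an extreme-value limit theorem (Leadbetter et al. 1983) and Borell's inequality.

(c) *Comparison of experiments.* Sampled data are handled by asymptotic equivalence (Brown and Low 1996) and a Hunt–Stein argument.

This article dispenses with all three:

(A) The kernel is obtained by differentiating a scaling inequality. Its decay, and the compactly supported near-extremals, both come from one application of Leibniz's rule (Lemma 2.1).

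(B) The noise is controlled by a union bound.

(C) Sampled data and boundary effects are handled by a preliminary least-squares fit.

The main theorem (Theorems A and B) is proved in Sects. 2–5. Beyond elementary analysis and probability, we use only Kolmogorov's continuity criterion and the Gaussian likelihood ratio. Section 7 identifies the ideas taken from earlier work.

## 2 Preliminaries: the optimal recovery kernel

Fix an integer $k\ge0$ and a real $\beta>k$. Write $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. For $f\in C^m(\mathbb R)$ put

$$[f]=\sup_{s\ne t}\frac{|f^{(m)}(t)-f^{(m)}(s)|}{|t-s|^\alpha},\qquad T(f)=f^{(k)}(0).$$

Let $\mathscr F(\beta,C)=\{f:[f]\le C\}$ and $\mathscr F=\mathscr F(\beta,1)$. The members of these classes need not be bounded. The minimax error of optimal recovery is

$$E^*(\varepsilon)=\inf_{\hat T}\ \sup\{|\hat T(y)-T(f)|:\ f\in\mathscr F(\beta,C),\ \|y-f\|_2\le\varepsilon\}.$$

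Set $\gamma=2/(2\beta+1)$ and $r=\gamma(\beta-k)\in(0,1)$. We write $\langle f,g\rangle=\int fg$, and $c$ denotes a constant that may change from line to line.

### 2.1 Renormalization

If $f\in\mathscr F$ and $\pi_s$ is its Taylor polynomial of degree $m$ at $s$, then

$$|f(t)-\pi_s(t)|\le|t-s|^\beta. \tag{2.1}$$

Thus $\|\pi_s\|_{L^2[s,s+1]}\le1+\|f\|_2$. All norms on polynomials of degree $\le m$ are equivalent, so

$$|f^{(j)}(s)|\le c\,(1+\|f\|_2),\qquad s\in\mathbb R,\quad 0\le j\le m. \tag{2.2}$$

Hence the positive number

$$v=\sup\{T(f):\ f\in\mathscr F,\ \|f\|_2\le1\}$$

is finite. By the Arzelà–Ascoli theorem and Fatou's lemma it is attained. Let $g$ be any maximizer.

The dilation $U_bf=b^{-\beta}f(b\,\cdot)$ preserves $[f]$, multiplies $\|f\|_2$ by $b^{-1/\gamma}$, and multiplies $T(f)$ by $b^{k-\beta}$. Taking $b=\|f\|_2^\gamma$ gives

$$T(f)\le v\,\|f\|_2^r,\qquad f\in\mathscr F\cap L^2.$$

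In particular $\|g\|_2=1$. Apply this inequality to $g+\tau(f-g)$, $0\le\tau\le1$. Equality holds at $\tau=0$, so we may compare derivatives there. With

$$\psi=rv\,g,$$

the result is

$$T(f-g)\le\langle\psi,f-g\rangle,\qquad f\in\mathscr F\cap L^2. \tag{2.3}$$

### 2.2 Smooth multipliers

Multiplying $f$ by a function $\chi\le1$ shrinks its increments where $\chi<1$, but adds terms involving the derivatives of $\chi$. The next lemma weighs the two effects *at the same point*. For smooth $\chi$, put $D\chi(u)=\max_{1\le j\le m+1}|\chi^{(j)}(u)|$.

**Lemma 2.1** *Let $f\in\mathscr F$, and let $\chi\ge0$ be smooth and supported in a closed interval $I$, possibly $\mathbb R$. If $|f^{(j)}|\le M\le1/2$ on $I$ for $0\le j\le m$, then*

$$[f\chi]\le\sup_u\,\{\chi(u)+2^{m+1}M\,D\chi(u)\}.$$

*Proof.* Call the supremum $S$. By Leibniz's rule, $F=(f\chi)^{(m)}=f^{(m)}\chi+R$, where $R$ is $C^1$ and, on $I$,

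$$|R|\le(2^m-1)M\,D\chi,\qquad |R'|\le2(2^m-1)M\,D\chi .$$

As $F$ is continuous and vanishes off $I$, it suffices to consider $s<t$ in $I$. If $t-s\ge1$, then $|F(t)-F(s)|\le2\sup|F|\le S$. If $t-s<1$, let $u$ maximize $D\chi$ on $[s,t]$, and write $F=\chi(u)f^{(m)}+(\chi-\chi(u))f^{(m)}+R$. Then

$$|F(t)-F(s)|\le\chi(u)(t-s)^\alpha+2^{m+1}M\,D\chi(u)\,(t-s)\le S\,(t-s)^\alpha.\qquad\square$$

Our first multiplier is a cutoff. Fix a smooth $\kappa:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$.

**Lemma 2.2** *If $f\in\mathscr F$ and $f^{(m)}$ is bounded, then $[f\kappa(\cdot/A)]\le1+O(A^{-\alpha})$ as $A\to\infty$.*

*Proof.* Integration gives $|f^{(j)}(t)|\le c(1+|t|)^{m-j}$, so $(U_Af)^{(j)}=O(A^{-\alpha})$ on $[-1,1]$ for $j\le m$. Since $[f\kappa(\cdot/A)]=[(U_Af)\kappa]$, Lemma 2.1 applies. $\square$

Our second multiplier is the logistic curve, for which there is no error term at all.

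**Lemma 2.3** *For some $A>0$, $\int g^2(t)e^{|t|/A}\,dt<\infty$.*

*Proof.* Fix a sign, and let $\chi(t)=1/(1+\tau e^{\pm t})$ with $\tau>0$. Since $\chi'=\mp\chi(1-\chi)$, every derivative of $\chi$ is $1-\chi$ times a fixed polynomial in $\chi$. Therefore

$$D\chi\le c\,(1-\chi),$$

with $c$ independent of $\tau$. By (2.2), $(U_Ag)^{(j)}=O(A^{-\alpha})$ on $\mathbb R$ for $j\le m$. So for one large $A$ and all $\tau$, Lemma 2.1 gives

$$[g\chi(\cdot/A)]=[(U_Ag)\chi]\le\sup\{\chi+(1-\chi)\}=1 .$$

We may thus take $f=g\chi(\cdot/A)$ in (2.3). Dividing by $-\tau$ yields

$$rv\int g^2w_\tau\le T(gw_\tau),\qquad w_\tau(t)=\frac{e^{\pm t/A}}{1+\tau e^{\pm t/A}} .$$

As $\tau\downarrow0$, the right side stays bounded while $w_\tau(t)\uparrow e^{\pm t/A}$. Apply monotone convergence for each sign. $\square$

By Cauchy–Schwarz it follows that

$$\int|\psi(t)|\,(1+|t|)^\beta\,dt<\infty . \tag{2.4}$$

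### 2.3 Optimality of the kernel

**Proposition 2.4** *For every $f\in\mathscr F$, $\ |\langle\psi,f\rangle-T(f)|\le(1-r)v$.*

*Proof.* For $f\in L^2$ this is (2.3) applied to $\pm f$. If $f^{(m)}$ is bounded, apply that case to $f\kappa(\cdot/A)$ divided by the bound in Lemma 2.2, and let $A\to\infty$.

For general $f$, let $f_n$ equal $f$ on $[-n,n]$ and $\pi_{\pm n}$ beyond $\pm n$. Then $f_n^{(m)}$ is $f^{(m)}$ composed with the projection onto $[-n,n]$. So $f_n\in\mathscr F$ and $f_n^{(m)}$ is bounded; let $n\to\infty$.

Both limits are justified by dominated convergence and (2.4), since (2.1) bounds $|f(t)|$ and $|f_n(t)|$ by $|\pi_0(t)|+|t|^\beta$. $\square$

All multiples of $t^k$ lie in $\mathscr F$, so the proposition forces $\int\psi(t)t^k\,dt=k!$. Hence $\psi=k!\,g/\int g(t)t^k\,dt$, which is exactly the kernel $\psi_1$ of Donoho (1994a).

When $C=\varepsilon=1$, the rule $\langle\psi,y\rangle$ has error at most $(1-r)v+\|\psi\|_2=v$. No rule does better, because $y=0$ is consistent with both $g$ and $-g$. In general, take $h=(\varepsilon/C)^\gamma$. The map $C^{-1}U_h$ carries $\mathscr F(\beta,C)$ onto $\mathscr F$, divides $L^2$-norms by $\varepsilon$, and divides $T$ by $Ch^{\beta-k}$. So the rescaled kernel is again optimal, and

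$$E^*(\varepsilon)=v\,Ch^{\beta-k}=v\,C^{1-r}\varepsilon^r . \tag{2.5}$$

## 3 Statistical estimation in supremum norm

We observe

$$Y(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathbb R, \tag{3.1}$$

where $f\in\mathscr F(\beta,C)$ and $W$ is a two-sided Brownian motion. Define

$$\tilde\varepsilon=\varepsilon\sqrt{2\gamma\log(1/\varepsilon)},\qquad h=(\tilde\varepsilon/C)^\gamma,$$

$$\tilde f^{(k)}(t)=h^{-k-1}\int\psi\Big(\frac{u-t}h\Big)\,Y(du). \tag{3.2}$$

Let $Z$ be standard normal. Let $\ell$ be continuous and nondecreasing on $[0,\infty)$, with

$$E\,\ell(1+a+b|Z|)\to\ell(1)\quad\text{as } a,b\downarrow0. \tag{L}$$

The worst-case risk of an estimator is

$$\mathscr R_\varepsilon(\hat f^{(k)})=\sup_{f\in\mathscr F(\beta,C)}E\,\ell(\Lambda),\qquad \Lambda=\frac{\sup_{[0,1]}|\hat f^{(k)}-f^{(k)}|}{E^*(\tilde\varepsilon)} .$$

Donoho's theorem consists of the following two statements.

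**Theorem A.** *The optimal recovery estimator (3.2) satisfies*

$$\limsup_{\varepsilon\to0}\ \mathscr R_\varepsilon(\tilde f^{(k)})\le\ell(1).$$

**Theorem B.** *With the infimum taken over all estimators,*

$$\liminf_{\varepsilon\to0}\ \inf_{\hat f^{(k)}}\mathscr R_\varepsilon(\hat f^{(k)})\ge\ell(1).$$

*Change of scale.* Replace $f$ by $C^{-1}U_hf$ and $Y(t)$ by $Y(ht)/(Ch^{\beta+1})$. Put $N=1/h$ and $\sigma=\varepsilon/\tilde\varepsilon$. By Brownian scaling and (2.5), the problem becomes

$$Y(dt)=f(t)\,dt+\sigma W(dt),\qquad f\in\mathscr F,\qquad \Lambda=v^{-1}\sup_{[0,N]}|\hat f^{(k)}-f^{(k)}|,$$

and (3.2) becomes $\int\psi(u-t)Y(du)$. We work on this scale from now on. Since $\log N\sim\gamma\log(1/\varepsilon)$,

$$N\to\infty,\qquad \sigma\sqrt{2\log N}\to1. \tag{3.3}$$

## 4 An upper bound via dyadic grids

### 4.1 Noise term

Let $Q(z)=P\{|Z|>z\}$. Shifting the variable of integration shows that

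$$Q(x+z)\le e^{-x^2/2}Q(z),\qquad x,z\ge0. \tag{4.1}$$

**Lemma 4.1** *Fix $K,b>0$. There are numbers $\eta_N\to0$ with the following property. If $X$ is a continuous centered Gaussian process on $[0,N]$, $N\ge3$, with $EX(t)^2\le1$ and $E(X(t)-X(s))^2\le K^2|t-s|^{2b}$, then*

$$P\Big\{\sup_{[0,N]}|X|>(1+\eta_N)\big(\sqrt{2\log N}+z\big)\Big\}\le Q(z),\qquad z\ge0 .$$

*Proof.* Put $x=\sqrt{2\log N}+z$, $J=\lceil\log\log N\rceil$ and $t_j=2^{-j}\lfloor2^jt\rfloor$. Consider, for all $t\in[0,N]$, the conditions

$$|X(t_J)|\le x+2J,\qquad |X(t_j)-X(t_{j-1})|\le K2^{-jb}(x+2j)\quad(j>J).$$

There are at most $2^{j+1}N$ distinct conditions at level $j\ge J$. By (4.1), each fails with probability at most $Q(x+2j)\le N^{-1}e^{-2j^2}Q(z)$. Since $\sum_{j\ge1}2^{j+1}e^{-2j^2}<1$, they all hold with probability at least $1-Q(z)$. Summing them gives $|X(t)|\le(1+\eta_N)x$, where

$$\eta_N=\frac{2J}{\sqrt{2\log N}}+K\sum_{j>J}2^{-jb}(1+2j)\to0 .\qquad\square$$

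### 4.2 Proof of Theorem A

The class $\mathscr F$ is translation invariant, so Proposition 2.4 bounds the bias at every point by $(1-r)v$. The noise is $rv\sigma X(t)$, where $X(t)=\int g(u-t)W(du)$ has variance $1$. By (2.4), $g\in L^1$. Also, $g$ is Hölder of order $\min(\beta,1)$; for $\beta>1$ this follows from (2.2). Hence

$$\|g(\cdot-t)-g(\cdot-s)\|_2^2\le2\|g\|_1\sup_u|g(u-t)-g(u-s)|\le c\,|t-s|^{\min(\beta,1)} . \tag{4.2}$$

By Kolmogorov's criterion, a centered Gaussian process whose increment variances obey such a bound has a continuous version, which we use. Lemma 4.1 and (3.3) now show that

$$\Lambda\le1-r+r\sigma\sup_{[0,N]}|X|$$

is stochastically smaller than

$$1-r+r\sigma(1+\eta_N)\big(\sqrt{2\log N}+|Z|\big)=1+o(1)+o(1)|Z| .$$

This bound does not involve $f$, so (L) completes the proof. $\square$

## 5 A lower bound via separated bumps

### 5.1 The hypercube

Fix $\theta\in(0,1)$. By Lemma 2.2, $\phi=\theta g\kappa(\cdot/A)$ belongs to $\mathscr F$ for some $A$. It is supported in $[-A,A]$, with $T(\phi)=\theta v$ and $\|\phi\|_2\le\theta$.

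Choose a gap $G>0$ with $G^\alpha\ge2\sup|\phi^{(m)}|$. For $1\le i\le q=\lfloor N/(2A+G)\rfloor$, put $x_i=(i-\frac12)(2A+G)$ and $\phi_i=\phi(\cdot-x_i)$. Define

$$f_\omega=\sum_{i=1}^q\omega_i\phi_i,\qquad\omega\in\{-1,1\}^q .$$

These functions are supported in $[0,N]$, and they belong to $\mathscr F$. Indeed, an interval shorter than $G$ meets the support of at most one $\phi_i$, while across any other interval $f_\omega^{(m)}$ changes by at most $G^\alpha$.

### 5.2 Proof of Theorem B

Take any estimator. Since $f_\omega^{(k)}(x_i)=\omega_i\theta v$, the events

$$\Omega_\omega=\Big\{\sup_{[0,N]}|\hat f^{(k)}-f_\omega^{(k)}|<\theta v\Big\}$$

are disjoint. Let $P_\omega$ and $P_0$ be the laws of the data under $f_\omega$ and under $0$. The Gaussian likelihood ratio is

$$\frac{dP_\omega}{dP_0}=\prod_i e^{\omega_i\mu_iZ_i-\mu_i^2/2},\qquad \mu_i=\frac{\|\phi_i\|_2}\sigma\le\frac\theta\sigma,$$

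where the $Z_i=\int\phi_i\,dY/(\sigma\|\phi_i\|_2)$ are independent standard normal under $P_0$. Write $\Phi$ for the normal distribution function. Disjointness gives

$$2^{-q}\sum_\omega P_\omega(\Omega_\omega)\le2^{-q}E_0\prod_ie^{\mu_i|Z_i|-\mu_i^2/2}=\prod_i\Phi(\mu_i)\le e^{-q\Phi(-\theta/\sigma)} .$$

By (3.3), $\Phi(-\theta/\sigma)=N^{-\theta^2+o(1)}$, whereas $q$ is of order $N$. The right side therefore tends to $0$.

So every estimator has $P_\omega\{\Lambda\ge\theta\}\ge1-o(1)$ for some $\omega$, with $o(1)$ independent of the estimator. Its worst-case risk is then at least $\ell(\theta)-o(1)$. Let $\theta\uparrow1$. $\square$

## 6 Data on $[0,1]$ and nonparametric regression

The main theorem is now proved. The two companion results of Donoho (1994a) follow from one further argument.

**Theorem C.** *If (3.1) is observed only on $[0,1]$, the minimax risk tends to $\ell(1)$, and a linear estimator attains the limit.*

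**Theorem D.** *The same holds, with $\varepsilon=\sigma_0/\sqrt n$, for data $y_i=f(i/n)+\sigma_0z_i$, $1\le i\le n$, where $\sigma_0>0$ is fixed and the $z_i$ are independent standard normal. Every $\beta>k\ge0$ is allowed.*

After the change of scale, the data in either model are the variables

$$Y(p)=\int pf\,d\nu+\sigma W(p),$$

where $W$ is centered Gaussian, linear in $p$, and $EW(p)^2=\int p^2d\nu$. In Theorem C, $\nu$ is Lebesgue measure on $[0,N]$. In Theorem D, it has mass $\Delta=N/n$ at each of $\Delta,2\Delta,\dots,N$. Here $\Delta\to0$, because $N=o(n^{1/(2\beta+1)})$.

Section 5 applies with $L^2(\nu)$-norms, since $\|\phi_i\|_{L^2(\nu)}\le\theta+o(1)$ uniformly in $i$, by Riemann sums. Only the upper bound remains.

### 6.1 Construction of the estimator

Fix $\delta\in(0,1)$ and cut $[0,N]$ into equal cells of length between $\delta/2$ and $\delta$. For polynomials of degree $\le m$ on a cell, the ratio of the $L^2(\nu)$-norm to the $L^2$-norm tends uniformly to $1$, again by Riemann sums.

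On each cell take an $L^2(\nu)$-orthonormal basis of these polynomials. Summing over all cells and basis elements, form the least-squares fit $y=\sum_pY(p)\,p$. Extend $y$ to $\mathbb R$ by continuing its first and last polynomial pieces, and set

$$\hat f^{(k)}(t)=\begin{cases}\int\psi(u-t)\,y(u)\,du,&1/\delta\le t\le N-1/\delta,\\[2pt] y^{(k)}(t),&\text{elsewhere in }[0,N].\end{cases}$$

Derivatives are taken within cells. Write $y=\bar f+\sigma w$, where $\bar f=Ey$.

### 6.2 Proof of Theorems C and D

*Bias.* On the cell containing $s$, the polynomial $\bar f-\pi_s$ is the projection of $f-\pi_s$. By (2.1), its root mean square under $\nu$ is at most $\delta^\beta$. Equivalence of norms and scaling give, for small $\varepsilon$,

$$|\bar f^{(j)}(s)-f^{(j)}(s)|\le c\,\delta^{\beta-j},\qquad s\in[0,N],\quad j\le m,$$

with $c$ depending only on $\beta$. Taylor expansion at $0$ and $N$ then gives $|\bar f(u)-f(u)|\le c\,(\delta+\operatorname{dist}(u,[0,N]))^\beta$ on $\mathbb R$. By Proposition 2.4, the bias is everywhere at most $(1-r)v+\rho(\delta)$, where

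$$\rho(\delta)=c\,\delta^{\beta-k}+c\int|\psi(u)|\big(\delta+(|u|-1/\delta)_+\big)^\beta du .$$

By (2.4), $\rho(\delta)\to0$ as $\delta\to0$.

*Noise.* For $\varphi\in L^2$, the variance of $\int_0^N\varphi w$ is $\sum_p\langle\varphi,p\rangle^2$. The contribution of one cell is the maximum of $\langle\varphi,p\rangle^2$ over polynomials of degree $\le m$ on that cell with unit $L^2(\nu)$-norm. So by Cauchy–Schwarz the variance is at most $(1+o(1))\|\varphi\|_2^2$, uniformly in $\varphi$. In view of (4.2), Lemma 4.1 applies to

$$X(t)=\int_0^Ng(u-t)\,w(u)\,du$$

after division by $1+o(1)$.

The rest of the noise comes from the integrals outside $[0,N]$ and from $w^{(k)}$ in the two end zones. It involves only the standard normal variables $W(p)$ from cells within $1/\delta$ of an endpoint. For fixed $\delta$ their number is bounded, and by (2.4) so are their coefficients, uniformly in $t$. Thus, for an integer $H=H(\delta)$ and standard normal $Z_1,\dots,Z_H$,

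$$\Lambda\le1-r+\rho(\delta)/v+r\sigma\sup_{[0,N]}|X|+\sigma H\max_{i\le H}|Z_i| .$$

Put $a=\sqrt{2\log(H+1)}$, so that $(H+1)Q(a+z)\le Q(z)$ by (4.1). With probability at least $1-Q(z)$, we therefore have both

$$\sup_{[0,N]}|X|\le(1+o(1))\big(\sqrt{2\log N}+a+z\big),\qquad\max_i|Z_i|\le a+z .$$

Hence $\Lambda$ is stochastically smaller than $1+\rho(\delta)/v+o(1)+o(1)|Z|$, uniformly in $f$. Let $\delta\to0$ sufficiently slowly with $\varepsilon$, and apply (L). $\square$

## 7 Discussion

### 7.1 Comparison to earlier proofs

The table lists the outside results used in Donoho (1994a) and what replaces them.

| Used there | Used here |
|---|---|
| Optimal recovery theorem | The derivative (2.3) and Proposition 2.4 |
| Donoho–Low limits for problems with support constraints | Lemma 2.2 |
| Extreme-value limit theorem; Borell's inequality | The union bound of Lemma 4.1 |
| Reduction by sufficiency; Korostelev's hypercube proposition | One expectation, in Sect. 5.2 |
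| Optimal boundary kernels; equivalence of experiments; Hunt–Stein | The least-squares fit of Sect. 6 |

The present proof also settles two points that the original passes over. First, the integrability (2.4) is taken for granted there, although it is needed even to define (3.2) on all of $\mathscr F(\beta,C)$. Second, the bumps there are allowed to touch. Gaps are needed in general: for $\beta<1$, adjacent copies of $(1-|t|)_+^\beta$ with opposite signs have seminorm at least $2^{1-\beta}$.

The closest later argument we know is that of Gaïffas (2005), for $k=0$, bounded functions and random design. It covers all $\beta>0$, uses a union bound on a grid, and uses local polynomials between grid points and near the boundary. It relies on Leonov's compact support theorem, and its estimator is a modification of (3.2). Lemma 2.3 gives less than Leonov's theorem, but it takes a few lines, holds for every $k$, and suffices for (3.2) itself.

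### 7.2 Sources of the ideas

The calibration $\tilde\varepsilon$ and the division of the error into bias and noise are Donoho's. Renormalization, and the use of compactly supported near-extremals, come from Donoho and Low (1992). Expressing the kernel through the derivative of the modulus of continuity follows Donoho and Liu (1991) and Donoho (1994b). The hypercube, with its product of success probabilities, is Korostelev's. Lemma 4.1 is Kolmogorov's chaining argument. Testing a variational problem against a bounded approximation to an exponential weight is a device familiar from Agmon (1982).

What we believe to be new is the pointwise form of Lemma 2.1, together with its consequence that a logistic multiplier keeps the extremal function exactly inside the Hölder class.
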